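# When do the set and vector criteria give the same Henig proper solutions? Rigidity in finite-dimensional convex set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine when the weak Henig proper solutions given by the lower set less relation coincide with the Henig proper solutions given by the vector criterion. The objective $F$ is a cone-convex map with cone-compact values from an open convex subset of $\mathbb R^n$ to $\mathbb R^m$, and no differentiability is assumed. First, the ordering cone is fixed. If $n\ge m$, the criteria agree under all linear perturbations of $F$ exactly when the values of $F$ are, up to the cone, translates of one set. If $n>m$, any other map separates the criteria, on a suitable half-space, under almost every linear perturbation. Both thresholds are sharp. Second, $F$ is fixed, and we characterize agreement for all convex feasible sets and all larger ordering cones. Suppose that three scalarizations of $F$ are independent at each point, and that the unconstrained minimizers along a segment of weights never fill an open set. Then agreement holds if and only if the set problem always has the same solutions as one continuous function with values in $\mathbb R^m$. Examples show that neither of these two hypotheses can be removed.

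**Keywords** Set optimization · Set criterion · Vector criterion · Henig proper efficiency · Lagrange multipliers · Rigidity

**Mathematics Subject Classification** 49J53 · 90C29 · 90C25

## 1 Introduction

A set-valued optimization problem can be solved in two senses. With the vector criterion, one pools the values of the objective map $F$ and looks for efficient points of their union. With the set criterion, due to Kuroiwa [18], the values are compared as sets. The interest of the second criterion lies in its producing a new problem, so it is basic to know for which maps it does not.

One inclusion is well known. Hernández and Rodríguez-Marín [12] proved that weak solutions for the vector criterion are weak solutions for the lower set less relation. Huerga, Jiménez and Novo [15] carried Henig proper efficiency [11], which is based on dilations of the ordering cone, over to the set criterion. They obtained the corresponding inclusion and showed that it may be strict. For convex problems in $n$ variables, building on [14], they characterized the weak Henig proper solutions by a multiplier rule with at most $n+1$ coderivatives of the objective. The vector solutions are those that need only one. In [15, Example 4.1], where a disc moves along a parabola, one term turns out to give every solution. We ask which maps behave in this way.

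Other works pass from set problems to vector problems by enlarging the image space. Jahn [16] uses infinitely many criteria. Eichfelder, Quintana and Rocktäschel [5] use finitely many copies of $\mathbb R^m$, and prove that this is exact for the weak solutions of maps with convex graph (see also [4]). The case of one copy is the vector criterion. Eichfelder and Gerlach [3] reduce several special classes of maps to vector functions, and propose to draw a line between such simple problems and the rest. These results give sufficient conditions for a reduction. To our knowledge, the maps for which the two criteria agree have not been characterized.

The aim of this work is to do so for cone-convex maps $F:D\rightrightarrows\mathbb R^m$ with cone-compact values, where $D\subset\mathbb R^n$ is open and convex. Since agreement on a single problem can be accidental, we consider two natural families of problems.

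In the first family, the cone is fixed and $F$ is perturbed by linear maps. If $n\ge m$, only the maps that translate a fixed set, up to the cone, keep the criteria in agreement. If $n>m$, there is a zero–one law: agreement on all convex feasible sets holds for every perturbation or for almost none (Theorem 3.1).

In the second family, $F$ is fixed, while the feasible set varies and the cone is dilated. We first characterize agreement with no additional hypothesis (Theorem 4.1). Our main results, Theorems 4.2 and 4.3, describe the structure that it forces, provided that the unconstrained minimizers along a segment of weights never fill an open set. Wherever three scalarizations $\sigma_w(x)=\min_{y\in F(x)}\langle w,y\rangle$ are independent, there is a hidden vector function $f$, unique up to scale and translation. Away from its minimizers, each $\sigma_w$ is locally an increasing transform of $\langle w,f\rangle$. If the independence holds everywhere, agreement is equivalent to the set problem having the same solutions as one continuous function $f:D\to\mathbb R^m$. This function need not be visible in the position of the values: in Example 4.1 they are all ellipsoids centred at the origin. With only two independent scalarizations, the equivalence is false.

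The proofs use Minty's parametrization [19] of the monotone operator of a saddle function [21], and a variant of the fundamental theorem of projective geometry (compare [6,22]). They also use a separation of variables of the kind that underlies the additive utility theorems of Debreu [2] and Gorman [9]. The conclusion is related to the intermediate preferences of Grandmont [10] and to the linear representation theorem of Gilboa and Schmeidler [8]. Those works assume that the weights preferring one alternative to another form a convex set, and [8] adds a diversity axiom. We assume neither property, and the first does not follow from agreement alone (Example 4.2).

The paper is organized as follows. Section 2 contains the framework and some tools. Section 3 deals with linear perturbations, and Section 4 with dilations of the cone. The conclusions are given in Section 5.

## 2 Preliminaries and basic results

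All spaces are Euclidean, $\bar{\mathbb B}$ is the closed unit ball and $\mathbb R_{++}:=(0,\infty)$. We write $\dim_H$ for Hausdorff dimension, and "a.e." refers to Lebesgue measure. The positive polar cone of a set $E$ is $E^+$. The symbols $\partial$ and $N(S,x)$ denote the subdifferential and the normal cone of convex analysis.

Throughout, $\{0\}\ne K\subset\mathbb R^m$ is a pointed closed convex cone, and $\mathcal C$ is the family of pointed closed convex cones containing $K$. For $C\in\mathcal C$, the set $C^{s+}=\operatorname{int}C^+$ consists of the vectors that are positive on $C\setminus\{0\}$. The elements of $P:=K^{s+}$ are called *weights*.

The set $D\subset\mathbb R^n$ is nonempty, open and convex. A *feasible set* is a nonempty convex subset of $D$. The map $F:D\rightrightarrows\mathbb R^m$ is $K$-convex, that is, $F+K$ has convex graph. Its values are nonempty and $K$-compact [15, Sect. 2], for instance compact. Of $K$-compactness we only use that $F(x)+K$ is closed and that the minima

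$$\sigma_w(x):=\min_{y\in F(x)}\langle w,y\rangle,\qquad w\in P,$$

are attained. By separation,

$$F(x)+K=\{y:\langle w,y\rangle\ge\sigma_w(x)\ \ \forall w\in P\}.\tag{1}$$

The function $\sigma_w(x)$ is convex in $x$, and concave and positively homogeneous in $w$. Hence it is locally Lipschitz on $D\times P$, and $(x,w)\mapsto\partial\sigma_w(x)$ is upper semicontinuous with nonempty compact convex values [20, Theorems 35.1 and 24.5].

### 2.1 Henig proper solutions and scalarization

For $C\in\mathcal C$, let $\mathcal H_C$ be the family of pointed solid convex cones $K'$ with $C\setminus\{0\}\subset\operatorname{int}K'$. We write $E_1\ll^l_{K'}E_2$ if $E_2\subset E_1+\operatorname{int}K'$.

**Definition 2.1** ([15, Remarks 2.4 and 3.1]) Let $S$ be a feasible set, $x_0\in S$ and $C\in\mathcal C$.

(i) $x_0\in\mathrm{He}(F,S,C)$ if $F(x_0)\not\subset F(S)+\operatorname{int}K'$ for some $K'\in\mathcal H_C$.

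(ii) $x_0\in\mathrm{wHe}_l(F,S,C)$ if there is $K'\in\mathcal H_C$ such that $x\in S$ and $F(x)\ll^l_{K'}F(x_0)$ imply $F(x_0)\ll^l_{K'}F(x)$.

We say that *the criteria agree* for $(F,S,C)$ if these two sets are equal. Part (i) is also applied to arbitrary functions $f:D\to\mathbb R^m$.

Let $\mathcal T$ be the family of nonempty compact convex subsets of $P$. For $T\in\mathcal T$, put $\widehat T:=\mathbb R_{++}T$ and

$$V(S,T):=\bigcup_{w\in T}\operatorname{argmin}_S\sigma_w,$$

$$M(S,T):=\{x_0\in S:\text{ no }x\in S\text{ satisfies }\sigma_w(x)<\sigma_w(x_0)\text{ for all }w\in T\}.$$

The set $M_f(S,T)$ is defined like $M(S,T)$, with $\langle w,f\rangle$ in place of $\sigma_w$. These three sets depend only on $\widehat T$ and increase with it. Moreover, $V(S,T)\subset M(S,T)$, and $V(D,T)$ is closed in $D$.

**Lemma 2.1** *Let $S$ be a feasible set and $f:D\to\mathbb R^m$.*

*(i) For $C\in\mathcal C$, the sets $\mathrm{He}(F,S,C)$, $\mathrm{wHe}_l(F,S,C)$ and $\mathrm{He}(f,S,C)$ are, respectively, the unions of $V(S,T)$, $M(S,T)$ and $M_f(S,T)$ over all $T\in\mathcal T$ with $T\subset C^{s+}$.*

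*(ii) For $T\in\mathcal T$, the latter three sets are the intersections of the former three over all $C\in\mathcal C$ with $T\subset C^{s+}$.*

*(iii) A point $x_0\in S$ belongs to $M(S,T)$ if and only if there are $r\ge1$, $w_i\in\widehat T$ and $\xi_i\in\partial\sigma_{w_i}(x_0)$ with*

$$0\in\xi_1+\dots+\xi_r+N(S,x_0).\tag{2}$$

*It belongs to $V(S,T)$ if and only if this holds with $r=1$.*

*Proof* (i) For $K'\in\mathcal H_C$, the cone $(K')^+$ has a compact convex base $T'\subset C^{s+}$. If $E+K$ is convex, separation shows that $b\notin E+\operatorname{int}K'$ exactly when $\langle w,b\rangle\le\inf_{y\in E}\langle w,y\rangle$ for some $w\in T'$. Taking $E=F(S)$, $E=F(x)$ and $E=\{f(x)\}$, we see that the points contributed by $K'$ to the three solution sets form $V(S,T')$, $M(S,T')$ and $M_f(S,T')$.

Conversely, let $T\subset C^{s+}$. For small $\varepsilon>0$, the set $T_\varepsilon:=T+\varepsilon\bar{\mathbb B}$ lies in $C^{s+}$. Then $K':=T_\varepsilon^+$ belongs to $\mathcal H_C$, and $T\subset(K')^+$.

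(ii) If $T_\varepsilon\subset P$, the cone $C:=T_\varepsilon^+$ belongs to $\mathcal C$, and $T\subset C^{s+}\subset\widehat{T_\varepsilon}$. By (i),

$$V(S,T)\subset\mathrm{He}(F,S,C)\subset V(S,T_\varepsilon).$$

Compactness and continuity in $w$ give $\bigcap_\varepsilon V(S,T_\varepsilon)=V(S,T)$. The same argument applies to $M$ and $M_f$.

(iii) One has $x_0\in M(S,T)$ if and only if $x_0$ minimizes $\max_{w\in T}(\sigma_w-\sigma_w(x_0))$ on $S$. The subdifferential of this function at $x_0$ is $\operatorname{conv}\bigcup_{w\in T}\partial\sigma_w(x_0)$ [13, Theorem VI.4.4.2]. Homogeneity in $w$ yields (2). The last assertion is the optimality condition for $\sigma_w$. ∎

**Remark 2.1** (i) The elements of $\partial\sigma_w(x_0)$ are those of the coderivatives $D^*(F+K)(x_0,b)(w)$ with $b\in F(x_0)$. Thus (2) is the multiplier rule of [14,15] for a geometric constraint, and we claim no novelty for it.

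(ii) Suppose that all $\sigma_w$ are strictly convex. If $F(x_0)\subset F(x)+K'$ with $x\ne x_0$, then $F((x+x_0)/2)\ll^l_{K'}F(x_0)$. Hence the sets $\mathrm{sHe}_l$, $\mathrm{He}_l$ and $\mathrm{swHe}_l$ of [15] all equal $\mathrm{wHe}_l$, and in this case our results apply to each of them.

We shall test agreement on the half-spaces

$$S(x,\zeta):=\{x'\in D:\langle\zeta,x'-x\rangle\ge0\},\qquad\text{for which } N(S(x,\zeta),x)=-\mathbb R_+\zeta .$$

### 2.2 Two tools from nonsmooth analysis

The next two lemmas take the place of differentiability assumptions.

**Lemma 2.2** *Let $W\subset P$ be a convex set of dimension $d$, and put*

$$\Gamma_x(W):=\{(w,\xi):w\in W,\ \xi\in\partial\sigma_w(x)\}.$$

*Then $\dim_H\Gamma_x(W)\le d$ for a.e. $x\in D$.*

*Proof* Let $\Gamma$ be the set of triples $(x,w,\xi)$ with $(w,\xi)\in\Gamma_x(W)$. For each triple, choose $b\in F(x)$ with $\langle w,b\rangle=\sigma_w(x)$. For two triples,

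$$\langle w,b'-b\rangle\ge\sigma_w(x')-\sigma_w(x)\ge\langle\xi,x'-x\rangle .$$

Adding the symmetric inequality and writing $\Delta$ for differences, we get $\langle\Delta\xi,\Delta x\rangle-\langle\Delta w,\Delta b\rangle\ge0$. Let $\pi$ be the orthogonal projection onto the direction space of $\operatorname{aff}W$. Then

$$\|\Delta x+\Delta\xi\|^2+\|\Delta w-\pi\Delta b\|^2\ge\|\Delta x\|^2+\|\Delta w\|^2+\|\Delta\xi\|^2 .$$

So $\Gamma$ is a Lipschitz image of a subset of $\mathbb R^n\times\operatorname{aff}W$, and $\dim_H\Gamma\le n+d$. By Eilenberg's inequality [7, 2.10.25], if a set has zero $(n+s)$-dimensional Hausdorff measure, then a.e. fibre of a Lipschitz map from it to $\mathbb R^n$ has zero $s$-dimensional measure. Apply this to $(x,w,\xi)\mapsto x$ with $s=d+1/j$, $j\in\mathbb N$. ∎

**Lemma 2.3** *Let $u_1,\dots,u_k$ be convex functions on $D$ and $x_0\in D$. Suppose that there are $d_1,\dots,d_k\in\mathbb R^n$ such that*

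$$\det(\langle\xi_i,d_j\rangle)_{i,j}\ne0\quad\text{whenever }\xi_i\in\partial u_i(x_0),\ i=1,\dots,k.\tag{3}$$

*Then there are linear functions $u_{k+1},\dots,u_n$ such that $u=(u_1,\dots,u_n)$ is a bi-Lipschitz map from arbitrarily small open neighbourhoods of $x_0$ onto open boxes.*

*If $h$ is Lipschitz on such a neighbourhood and $\nabla h=\sum_{i\in J}c_i\nabla u_i$ a.e., then $h$ is a Lipschitz function of $(u_i)_{i\in J}$ alone, and the $c_i$ are a.e. its partial derivatives.*

*Proof* Take a basis of the linear functions that vanish at all $d_j$. Every matrix in Clarke's generalized Jacobian of $u$ at $x_0$ has its $i$-th row in $\partial u_i(x_0)$, so it is invertible. By [1], $u$ has a local Lipschitz inverse. Bi-Lipschitz maps preserve null sets, so the chain rule holds a.e. for $h\circ u^{-1}$. Finally, a Lipschitz function on a box does not depend on a variable whose partial derivative vanishes a.e. ∎

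## 3 Agreement under linear perturbations

In this section, the ordering cone is $K$.

**Definition 3.1** We say that $F$ is a *translation map* if there are $f:D\to\mathbb R^m$ and $B\subset\mathbb R^m$ such that $F(x)+K=f(x)+B+K$ for all $x\in D$.

**Lemma 3.1** *$F$ is a translation map if and only if $\sigma_p+\sigma_q-\sigma_{p+q}$ is constant for all $p,q\in P$.*

*Proof* For a translation map, $\sigma_w-\langle w,f\rangle$ is constant. Conversely, fix $\bar x\in D$. For each $x$, the function $w\mapsto\sigma_w(x)-\sigma_w(\bar x)$ is additive and positively homogeneous on $P$, so it has the form $\langle w,f(x)\rangle$. By (1), we can take $B=F(\bar x)$. ∎

**Lemma 3.2** *Let $\Gamma\subset\mathbb R^k\times\mathbb R^n$ satisfy $0\notin\Gamma$ and $\dim_H\Gamma<n$. Then the graph of a.e. linear map $\Phi:\mathbb R^k\to\mathbb R^n$ misses $\Gamma$.*

*Proof* If $(z,\Phi z)\in\Gamma$, then $z_j\ne0$ for some $j$. The $j$-th column of $\Phi$ is then a smooth function of this point of $\Gamma$ and of the other columns. So the exceptional maps lie in finitely many locally Lipschitz images of subsets of $\Gamma\times\mathbb R^{n(k-1)}$, a set of Hausdorff dimension less than $nk$. ∎

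**Theorem 3.1** *Let $L$ range over the linear maps from $\mathbb R^n$ to $\mathbb R^m$.*

*(i) If $F$ is a translation map, the criteria agree for $(F+L,S,K)$ for every $L$ and every feasible set $S$.*

*(ii) If $F$ is not a translation map and $n\ge m$, there is $L$ such that they do not agree for $(F+L,D,K)$.*

*(iii) If $F$ is not a translation map and $n>m$, then for a.e. $L$ there is a half-space $S=S(x,\zeta)$ such that they do not agree for $(F+L,S,K)$.*

*Proof* (i) For a translation map, $\xi_i\in\partial\sigma_{w_i}(x_0)$ implies $\sum\xi_i\in\partial\sigma_{\sum w_i}(x_0)$, by Lemma 3.1. So (2) always reduces to $r=1$. It remains to note that $F+L$ is again a translation map.

For the other two parts, choose $p,q\in P$ such that $\sigma_p+\sigma_q-\sigma_v$ is not constant, where $v:=p+q$. This function is locally Lipschitz, so its gradient is nonzero on a set of positive measure. Fix $e\in K\setminus\{0\}$ and put $W:=\{w\in P:\langle w,e\rangle=1\}$. By Lemma 2.2, there is a point $x$ at which $\sigma_p,\sigma_q,\sigma_v$ are differentiable and

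$$\theta:=\nabla\sigma_p(x)+\nabla\sigma_q(x)\ne\nabla\sigma_v(x),\qquad\dim_H\Gamma_x(W)\le m-1,\qquad\dim_H\Gamma_x(P)\le m.$$

The subgradients at $x$ of the scalarizations of $F+L$ are the vectors $\xi+L^\top w$ with $(w,\xi)\in\Gamma_x(P)$.

(ii) Write $w=t(w)v+z(w)$ with $z(w)\in v^\perp$, and let

$$\Gamma:=\{(z(w),\,t(w)\theta-\xi):(w,\xi)\in\Gamma_x(W)\}.$$

Then $\dim_H\Gamma<n$. Also $0\notin\Gamma$, because $z(w)=0$ forces $t(w)>0$ and $\xi=t(w)\nabla\sigma_v(x)$. Take a linear map $\Phi:v^\perp\to\mathbb R^n$ whose graph misses $\Gamma$, and define $L^\top w:=\Phi z(w)-t(w)\theta$.

We have $\xi+L^\top w\ne0$ on $\Gamma_x(W)$, so $x\notin\mathrm{He}(F+L,D,K)$. On the other hand, $\theta+L^\top v=0$, which is (2) for $F+L$ with the weights $p$ and $q$. Hence $x\in\mathrm{wHe}_l(F+L,D,K)$.

(iii) The set $\Gamma_x(P)\cup(\Gamma_x(P)-(v,\theta))$ satisfies the hypotheses of Lemma 3.2. So for a.e. $L$ it misses the graph of $-L^\top$. With $\zeta:=\theta+L^\top v$, this means that $\xi+L^\top w\notin\{0,\zeta\}$ on $\Gamma_x(P)$. By homogeneity, $\xi+L^\top w\notin\mathbb R_+\zeta$. Thus, for $F+L$ on $S(x,\zeta)$, condition (2) holds at $x$ with $r=2$ and fails with $r=1$. ∎

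The following example shows that both dimension thresholds are sharp for every solid cone, when $m\ge2$.

**Example 3.1** Let $m\ge2$, and let $K$ be solid with compact convex base $\Theta$. Put $\beta(w):=\min_{y\in\Theta}\langle w,y\rangle$, so that $P=\{\beta>0\}$. Fix $c\in\mathbb R^n\setminus\{0\}$, and let $F(x):=\langle c,x\rangle\Theta$ on $D:=\{x:\langle c,x\rangle>0\}$. Then $\nabla\sigma_w=\beta(w)c$. The function $\beta$ vanishes on $\operatorname{bd}K^+$, which spans $\mathbb R^m$, so it is not linear on $P$. Hence $F$ is not a translation map.

Suppose that $L^\top z=-\tau c$ and $\beta(z)<\tau$ for some $z\in\mathbb R^m$ and $\tau\in\{0,1\}$. Given weights $w_i$, put $v:=\sum w_i$ and $s:=\sum\beta(w_i)\in(0,\beta(v)]$. Since $\beta(v+tz)-t\tau\to-\infty$ as $t\to\infty$, there is $t\ge0$ with $\beta(v+tz)=s+t\tau$. Then $w:=v+tz$ is a weight, and

$$\beta(w)c+L^\top w=\sum_i\big(\beta(w_i)c+L^\top w_i\big).$$

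So the criteria agree for $(F+L,S,K)$ for every feasible set $S$.

If $n<m$, this applies to every $L$: take $\tau=0$ and a nonzero $z\in\ker L^\top$, with its sign chosen so that $z\notin K^+$. If $n=m$, it applies with $\tau=1$ to the nonempty open set of invertible $L$ such that $\beta(-(L^\top)^{-1}c)<1$.

## 4 Agreement under dilations of the ordering cone

Now $F$ is fixed, and we study the following properties.

- **(Ag)** The criteria agree for $(F,S,C)$ for every feasible set $S$ and every $C\in\mathcal C$.
- **(Ag₀)** The criteria agree for $(F,D,C)$ for every $C\in\mathcal C$.

By Lemma 2.1, (Ag) means that $M(S,T)=V(S,T)$ for all $S$ and all $T\in\mathcal T$. Property (Ag₀) means the same for $S=D$.

### 4.1 An infinitesimal characterization

Consider the following rank condition.

- **(Rk)** For every segment $I\subset P$ and every $x\in D\setminus V(D,I)$, those gradients $\nabla\sigma_w(x)$, $w\in I$, that exist span a space of dimension at most two.

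**Lemma 4.1** *Assume (Rk). Let $I=[p,q]\subset P$, and let $x_0\notin M(D,I)$ minimize $\sigma_p+\sigma_q$ on a feasible set $S$. Then $x_0\in V(S,I)$.*

*Proof* We may take $x_0=0$. Put $h_w:=\sigma_w-\sigma_w(0)$, and suppose that $0\notin V(S,I)$. Then the convex sets $Q_w:=\{x\in S:h_w(x)<0\}$, $w\in I$, are nonempty, and $tQ_w\subset Q_w$ for $0<t\le1$.

The relatively open sets $\{w\in I:h_w(x)<0\}$, $x\in S$, cover $I$. So there are a subdivision $p=w_0,\dots,w_N=q$ and points $x_k\in Q_{w_{k-1}}\cap Q_{w_k}$, $k=1,\dots,N$. Let $\gamma:[0,1]\to S$ be the polygonal path through $x_1,\dots,x_N$, and put

$$\mu:=\min_k h_{w_k},\qquad\nu:=\max\{h_p,h_q\}.$$

Then $\gamma(0)\in Q_p$, $\gamma(1)\in Q_q$, $\mu<0$ on $\gamma$, and $\nu\ge0$ on $S$. These properties are preserved when $\gamma$ is scaled towards $0$.

Since $0\notin M(D,I)$, some $d$ satisfies $h_w(d)<0$ for all $w\in I$. By upper semicontinuity of the subdifferentials, all $h_{w_k}$ decrease at a uniform positive rate in the direction $d$ on a ball $U$ about $0$. We take $U$ disjoint from $V(D,I)$. For $(x,a)$ near $(0,0)$, the equation $\nu(x+\tau d)=a$ then has a unique small solution $\tau(x,a)$. The function $\tau$ is Lipschitz, $\tau(0,0)=0$, and $\tau(x,0)\ge0$ for $x\in S$. After scaling $\gamma$, the Lipschitz map

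$$X(t,s,a):=t\gamma(s)+\tau(t\gamma(s),a)\,d$$

takes its values in $U$ for $t,s\in[0,1]$ and small $|a|$.

Choose $c>0$ with $\mu<-c$ on $\gamma$. Then choose $t_0\in(0,1)$ with $\mu(X(t_0,s,0))>-c$ for all $s$. Since $\tau(\cdot,0)\ge0$ on $S$, we have $\mu(X(1,s,0))<-c$. At the points $X(t,0,0)$ with $t\ge t_0$ we have $h_p<0=\nu$, so $h_p-h_q<0$. Likewise, $h_p-h_q>0$ at $X(t,1,0)$.

Put $\Psi:=(\mu+c,\ h_p-h_q,\ \nu)$ and $\Pi:=[t_0,1]\times[0,1]\times[-a_0,a_0]$, with $a_0>0$ small. The $i$-th component of $\Psi\circ X$ has strict opposite signs on the two faces of $\Pi$ where the $i$-th variable is extreme. This remains true for $\Psi(X+y)-z$ when $y\in\mathbb R^n$ and $z\in\mathbb R^3$ are small. By the Poincaré–Miranda theorem [17], every such map has a zero. Thus, for each small $y$, the image of $\Psi(X+y)$ has nonempty interior.

At a.e. point of $U$, the map $\Psi$ and all $h_{w_k}$ are differentiable. There, $\nabla\mu$ and $\nabla\nu$ are among the $\nabla h_{w_k}$, so $\Psi'$ has rank at most two by (Rk). By Fubini's theorem, we can choose a small $y$ such that $X+y$ is such a point a.e. on $\Pi$. The Lipschitz map $\Psi(X+y)$ then has zero Jacobian a.e., and its image is null by the area formula [7, 3.2.3]. This is a contradiction. ∎

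**Theorem 4.1** *Property (Ag) holds if and only if (Ag₀) and (Rk) hold.*

*Proof* ($\Rightarrow$) Only (Rk) needs proof. Suppose that $w_1,w_2,w_3\in I$ give independent gradients at a point outside $V(D,I)$. This point has a neighbourhood, disjoint from $V(D,I)$, in which every choice of subgradients of the three functions at a common point is independent. By Lemma 2.2, the neighbourhood contains a point $x$ with $\dim_H\Gamma_x(\widehat I)\le2$.

Fix $\xi_i\in\partial\sigma_{w_i}(x)$, and let $\zeta$ be any combination of them with positive coefficients. By Lemma 2.1(iii) and (Ag),

$$x\in M(S(x,\zeta),I)=V(S(x,\zeta),I).$$

So $t\zeta\in\partial\sigma_w(x)$ for some $w\in I$ and $t\ge0$. Here $t>0$, because $x\notin V(D,I)$. Hence $(w/t,\zeta)\in\Gamma_x(\widehat I)$. The vectors $\zeta$ fill a three-dimensional cone, which is a contradiction.

($\Leftarrow$) Let $x_0\in M(S,T)$. If $x_0\in M(D,T)$, then $x_0\in V(D,T)$ by (Ag₀), and so $x_0\in V(S,T)$.

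Otherwise, take (2) with $r$ minimal and suppose that $r\ge2$. Put $I:=[w_1,w_2]\subset\widehat T$ and $\zeta:=\xi_1+\xi_2$. Then $x_0\notin M(D,I)$, and $x_0$ minimizes $\sigma_{w_1}+\sigma_{w_2}$ on $S(x_0,\zeta)$. Lemma 4.1 gives $t\zeta\in\partial\sigma_w(x_0)$ with $w\in I$ and $t\ge0$, and again $t>0$. So the first two terms of (2) can be replaced by the single term $\zeta\in\partial\sigma_{w/t}(x_0)$. Therefore $r=1$. ∎

### 4.2 The hidden vector function

Next, we integrate condition (Rk).

**Definition 4.1** (i) A triple of weights $(e_1,e_2,e_3)$ is *admissible* at $x_0$ if the functions $u_i=\sigma_{e_i}$ satisfy (3) for some $d_1,d_2,d_3$. A point is *regular* if it has an admissible triple. The set of regular points is denoted by $R$.

(ii) Put $Z_w:=\operatorname{argmin}_D\sigma_w$. A locally Lipschitz function $f:U\to\mathbb R^m$ *represents* $F$ on an open set $U\subset D$ if, for every $w\in P$ and $x\in U\setminus Z_w$, there is a strictly increasing function $\psi$ such that

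$$\langle w,f\rangle=\psi\circ\sigma_w\quad\text{near }x.$$

If the three functions are differentiable at $x_0$, admissibility just means that their gradients are linearly independent. By upper semicontinuity, admissibility persists under small changes of the point and the weights, and the determinants stay bounded away from zero. In particular, $R$ is open.

We shall use the following hypothesis.

- **(H)** For every segment $I\subset P$, the set $V(D,I)$ has empty interior.

Under (H), each convex set $Z_w$ lies in a hyperplane.

**Remark 4.1** (i) Hypothesis (H) holds if $\mathrm{He}(F,D,K)$ has empty interior. When $n\ge m$, this is the case for a.e. linear perturbation of any $F$. Indeed, apply Lemma 2.2 to a hyperplane section of $P$, and then Lemma 3.2 and Fubini's theorem.

(ii) It also holds if $n\ge3$ and the $\sigma_w$ are strongly convex, uniformly on compact sets of weights. The minimizer is then a locally $\frac12$-Hölder function of $w$ where it exists, so $\dim_HV(D,I)\le2$.

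We need an elementary fact about linear maps $A,A':\mathbb R^m\to\mathbb R^n$ with $\operatorname{rank}A\ge2$:

$$A'w\in\mathbb RAw\ \text{ for all rational }w\text{ in a nonempty open convex cone}\ \Longrightarrow\ A'\in\mathbb RA.\tag{4}$$

Indeed, the factors at $w$, $w'$ and $w+w'$ coincide whenever $Aw$ and $Aw'$ are independent.

The next lemma is a version of the fundamental theorem of projective geometry. We prove it because our map is defined only on a dense subset of a cone and need not be injective.

**Lemma 4.2** *Let $\Bbbk$ be a subfield of $\mathbb R$ and $P_\Bbbk:=P\cap\Bbbk^m$. Let $g:P_\Bbbk\to\mathbb R^n\setminus\{0\}$ be continuous, with $g(tw)=tg(w)$ for $0<t\in\Bbbk$. Suppose that $g$ sends linearly dependent triples to linearly dependent triples, and that its image spans a space of dimension at least three. Then there is a linear map $A:\mathbb R^m\to\mathbb R^n$ with $g(w)\in\mathbb RAw$ for all $w\in P_\Bbbk$.*

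*Proof* Necessarily $m\ge3$. In Steps 1–3 we take $m=3$, and identify the rays of $P$ with the elements of a plane section $W$. An element of $W$ is called a *point* if its ray meets $\Bbbk^3$. Points are dense in $W$, and in the part of $W$ on any line through two points. If two different such lines meet in $W$, they meet at a point. The map $g$ induces a continuous map $G$ from points to projective space, which preserves collinearity.

*Step 1: no nonempty open set is mapped into a line.* Suppose that the points of an open convex set $U\subset W$ are mapped into a line $\Lambda$. We first show that $G$ is constant on $U$. The points with image outside $\Lambda$ form a nonempty relatively open set. Given $z\in U$, choose two of them, $c_1$ and $c_2$, not collinear with $z$. For points $a,b$ near $z$, the lines $ac_1$ and $bc_2$ meet at a point $a'\in U$. Since $G(c_1),G(c_2)\notin\Lambda$, we get $G(a)=G(a')=G(b)$. As $U$ is connected, $G$ has a constant value $\xi$ on $U$.

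Now take a point $c$ with $G(c)\ne\xi$. Every point of $U':=\operatorname{int}\operatorname{conv}(U\cup\{c\})$ is collinear with $c$ and a point of $U$. So $U'$ is mapped into the line through $\xi$ and $G(c)$. By the previous paragraph, $G=\xi$ on $U'$. Continuity gives $G(c)=\xi$, a contradiction.

*Step 2: noncollinear triples have noncollinear images.* Let $a,b,c$ be noncollinear points with images on a line $\Lambda$, and suppose first that $G(c)\notin\{G(a),G(b)\}$. For a point $z$ near $c$, the lines $az$ and $bc$ meet at a point $c'$ near $c$. Then $G(c')\in\Lambda\setminus\{G(a)\}$, so $G(z)\in\Lambda$. This contradicts Step 1.

If $G(a)=G(b)$ for two different points, Step 1 provides a point $c$ off the line $ab$ with another image, which is the situation just excluded. So $G$ is injective, and the supposition on $G(c)$ is automatic.

*Step 3: linearity for $m=3$.* Take a basis $e_1,e_2,e_3\in P_\Bbbk$. Preservation of dependence, used twice, gives $g(e_1+e_2+e_3)=\sum t_ig(e_i)$. By Step 2, the $g(e_i)$ are independent and all $t_i\ne0$. Define an injective linear map by $Ae_i:=t_ig(e_i)$, and call $w$ *good* if $g(w)\in\mathbb RAw$. If two different lines each contain two good points, their common point is good.

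Call a basis $(a,b,c)$ a *frame* if $a$, $b$, $c$ and $a+b+c$ are good. Then $a+b\in\operatorname{span}(a,b)\cap\operatorname{span}(c,a+b+c)$ is good, and so is $a+c$. Hence

$$2a+b+c\in\operatorname{span}(a+b,a+c)\cap\operatorname{span}(a,a+b+c)$$

is good, and $(a,a+b,c)$ is a frame. For integers $i\ge j>0$ and $k\ge0$,

$$ia+jb+kc=(i-j)a+j(a+b)+kc.$$

By induction on the sum of the coefficients, every nonzero combination of a frame with nonnegative integer coefficients is good. By continuity, all points of the triangle $e_1e_2e_3$ are good. Any other point lies on two different lines, each containing two points of this triangle, so it is good too.

*Step 4: arbitrary $m$.* Call a pair or a triple in $P_\Bbbk$ *free* if its images under $g$ are independent. Every element and every free pair extend to a free triple. If $E$ is the span of a free triple, Step 3 gives an injective linear map $A_E$ on $E$ with $A_Ew=\lambda_E(w)g(w)$ on $E\cap P_\Bbbk$, where $\lambda_E(w)\ne0$.

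For a free pair $(a,b)$ in $E$, the number $\tau(a,b):=\lambda_E(b)/\lambda_E(a)$ is determined by

$$g(a+b)\in\mathbb R\big(g(a)+\tau(a,b)g(b)\big),$$

so it does not depend on $E$. The identity $\tau(a,b)\tau(b,c)=\tau(a,c)$ is clear for free triples. It also holds if only the three pairs are free. To see this, choose $d$ with $g(d)$ outside the plane of the three images, and write $\tau(a,b)=\tau(d,b)/\tau(d,a)$, and similarly for the other pairs.

Since $g$ takes infinitely many directions, any finitely many elements form free pairs with a common $d$. So the product of $\tau$ along a closed chain of free pairs telescopes to $1$. Hence there is a nowhere zero function $\lambda$ on $P_\Bbbk$ with $\tau(a,b)=\lambda(b)/\lambda(a)$ on free pairs.

On each $E\cap P_\Bbbk$, the map $\tilde g:=\lambda g$ is a multiple of $A_E$. Thus $\tilde g$ is positively $\Bbbk$-homogeneous, and additive on free pairs. If $(a,b)$ is not free, choose $d$ with $g(d)\notin\operatorname{span}(g(a),g(a+b))$. The pairs $(a+b,d)$, $(b,d)$ and $(a,b+d)$ are free, so

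$$\tilde g(a+b)+\tilde g(d)=\tilde g(a+b+d)=\tilde g(a)+\tilde g(b)+\tilde g(d).$$

Therefore $\tilde g$ is additive, and it is the restriction of a linear map $A$. ∎

**Lemma 4.3** *Assume (H) and (Rk). There are linear maps $A(x):\mathbb R^m\to\mathbb R^n$ of rank at least three, defined for a.e. $x\in R$, such that for every $w\in P$,*

$$\nabla\sigma_w(x)\in\mathbb R_{++}A(x)w\quad\text{for a.e. }x\in R.\tag{5}$$

*Proof* Three linearly dependent weights lie, after scaling, on a segment $I$. If their gradients were independent at some point, they would be independent at a.e. nearby point. By (H), some of these points lie outside $V(D,I)$, contradicting (Rk). So dependent weights have dependent gradients wherever these exist.

Let $\Bbbk$ be a countable subfield of $\mathbb R$. Let $R_\Bbbk$ be the set of regular points at which all $\sigma_w$, $w\in P_\Bbbk$, have a nonzero gradient. It has full measure in $R$, since each $Z_w$ is null. For $x\in R_\Bbbk$, Lemma 4.2 applies to $g(w):=\nabla\sigma_w(x)$. Indeed, continuity follows from upper semicontinuity, and an admissible triple can be moved into $P_\Bbbk$. Hence

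$$\nabla\sigma_w(x)=\lambda_x(w)A(x)w,\qquad\lambda_x(w)\ne0,\qquad w\in P_\Bbbk.$$

We claim that $\lambda_x$ has constant sign. Otherwise, there are $p,q\in P_\Bbbk$ with $\lambda_x(p)\lambda_x(q)<0$. Replacing one of them by a third weight if necessary, we may suppose that their gradients at $x$ are independent. For $x'\in R_\Bbbk$ near $x$, the coordinates of $\nabla\sigma_{p+q}(x')$ with respect to $\nabla\sigma_p(x')$ and $\nabla\sigma_q(x')$ are

$$\lambda_{x'}(p+q)/\lambda_{x'}(p)\quad\text{and}\quad\lambda_{x'}(p+q)/\lambda_{x'}(q).$$

They are continuous in $x'$, so $\lambda_{x'}(p)\lambda_{x'}(q)<0$ near $x$. By connectedness, some $w\in[p,q]$ is a limit of weights with $\lambda_{x'}>0$ and also of weights with $\lambda_{x'}<0$. Since $A(x')w\ne0$, the set $\partial\sigma_w(x')$ contains a nonnegative and a nonpositive multiple of this vector. Hence it contains $0$. The relatively closed set $V(D,[p,q])$ therefore contains a neighbourhood of $x$, contrary to (H).

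So we can choose $A(x)$ with $\lambda_x>0$. Fix this choice for $\Bbbk=\mathbb Q$. Given $w\in P$, let $\Bbbk$ be generated by its coordinates. By (4), the maps obtained for $\Bbbk$ are positive multiples of the fixed ones on $R_\Bbbk$. This gives (5). ∎

**Lemma 4.4** *Assume (H) and (Rk), and let $U\subset R$ be nonempty, open and convex. Then some function $f$ represents $F$ on $U$. Every other such function has the form $cf+y$ with $c>0$ and $y\in\mathbb R^m$.*

*Proof* *Step 1: an integrating factor.* Let $(e_1,e_2,e_3)$ be admissible at $x_0\in U$. We work a.e. in the coordinates of Lemma 2.3, with $u_i=\sigma_{e_i}$ for $i\le3$. By (5), $Ae_i=\rho_i\nabla u_i$ with $\rho_i>0$. For $i\ne j$ and a small fixed $\varepsilon>0$, (5) also gives

$$\nabla\sigma_{e_i+\varepsilon e_j}=\lambda\rho_i\nabla u_i+\varepsilon\lambda\rho_j\nabla u_j$$

for some positive function $\lambda$. By Lemma 2.3, both coefficients are bounded measurable functions of $(u_i,u_j)$. The first is the quotient of the determinants in (3) for the triple with $e_i$ replaced by $e_i+\varepsilon e_j$ and for the original triple. So it is bounded away from zero near $x_0$. Consequently $\rho_j/\rho_i$ is bounded. By symmetry, $\ell_{ij}:=\log(\rho_i/\rho_j)$ is a bounded measurable function of $(u_i,u_j)$.

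We have

$$\ell_{12}(u_1,u_2)=\ell_{13}(u_1,u_3)-\ell_{23}(u_2,u_3).$$

Averaging over $u_3$ gives $\ell_{12}=\alpha_1(u_1)-\alpha_2(u_2)$, with $\alpha_1,\alpha_2$ bounded and measurable. The function $\alpha_1-\ell_{13}=\alpha_2-\ell_{23}$ depends on neither $u_2$ nor $u_1$, and we call it $\alpha_3(u_3)$. Then $\kappa:=\exp(\alpha_i(u_i))/\rho_i$ is independent of $i$. Moreover,

$$\kappa Ae_i=\exp(\alpha_i(u_i))\nabla u_i,\qquad i=1,2,3,$$

are gradients of Lipschitz functions near $x_0$.

*Step 2: uniqueness of the factor.* Suppose that $\kappa'Ae_1$ and $\kappa'Ae_2$ are gradients of Lipschitz functions near $x_0$, for some real function $\kappa'$. By Lemma 2.3, $\kappa'\rho_i$ is a function of $u_i$ for $i=1,2$. So $\kappa'/\kappa$ is a function of $u_1$ alone and also of $u_2$ alone. Hence it is a.e. constant near $x_0$.

*Step 3: local and global primitives.* Take a basis $w_1,\dots,w_m$ of $\mathbb R^m$ so close to $e_3$ that each $(e_1,e_2,w_k)$ is admissible at $x_0$. By Step 2, the factor given by Step 1 for this triple is a constant multiple of $\kappa$. So every $\kappa Aw_k$ is the gradient of a Lipschitz function near $x_0$. By linearity, there is a Lipschitz function $f$ near $x_0$ with $(f')^\top=\kappa A$ a.e.

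Call a locally Lipschitz function on an open subset of $U$ a *primitive* if $(f')^\top\in\mathbb R_{++}A$ a.e. Let $f$ be a primitive, and let $\tilde f$ be locally Lipschitz with $(\tilde f')^\top\in\mathbb RA$ a.e. Step 2 shows that $\tilde f=cf+y$ near each point. The pair $(c,y)$ is unique, because $f$ is nowhere locally constant. So it is constant on connected open sets.

It follows that the germs of primitives form a covering space of $U$. Since $U$ is simply connected, there is a primitive $f$ on all of $U$.

*Step 4: representation.* Let $w\in P$ and $x\in U\setminus Z_w$. Since $0\notin\partial\sigma_w(x)$, Lemma 2.3 applies with $k=1$ and $u_1=\sigma_w$. By (5), $\nabla\langle w,f\rangle$ is a.e. a positive multiple of $\nabla\sigma_w$. Hence $\langle w,f\rangle=\psi\circ\sigma_w$ near $x$, where $\psi$ is Lipschitz and $\psi'>0$ a.e. So $f$ represents $F$.

If $\tilde f$ also represents $F$, the same coordinates show that $\nabla\langle w,\tilde f\rangle\in\mathbb R\nabla\sigma_w$ a.e., for each $w$. By (4) and (5), $(\tilde f')^\top\in\mathbb RA$ a.e. Step 3 gives $\tilde f=cf+y$, and monotonicity gives $c>0$. ∎

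We can now state the main results. The first is local and does not require all points to be regular.

**Theorem 4.2** *Assume (H). Then (Ag) holds if and only if (Ag₀) holds and every regular point has a neighbourhood on which $F$ is represented by a vector function.*

*Proof* Necessity follows from Theorem 4.1 and Lemma 4.4. For sufficiency, it is enough to check (Rk). Suppose that three weights $w_1,w_2,w_3$ on a segment give independent gradients at $x$. Then $x$ is regular and lies in none of the sets $Z_{w_i}$. A nontrivial relation $\sum c_iw_i=0$ gives $\sum c_i\psi_i(\sigma_{w_i})=0$ near $x$, with each $\psi_i$ strictly increasing. This is impossible, because the three functions $\sigma_{w_i}$ are local coordinates by Lemma 2.3. ∎

**Theorem 4.3** *Assume (H), and suppose that every point of $D$ is regular. Then the following statements are equivalent.*

*(i) $\mathrm{wHe}_l(F,S,C)=\mathrm{He}(F,S,C)$ for every feasible set $S$ and every $C\in\mathcal C$.*

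*(ii) There is a continuous $f:D\to\mathbb R^m$ such that $\mathrm{wHe}_l(F,S,C)=\mathrm{He}(f,S,C)$ for every feasible set $S$ and every $C\in\mathcal C$.*

*(iii) Some function $f$ represents $F$ on $D$.*

*The function in (iii) is unique up to a positive factor and a translation, and it satisfies (ii).*

*Proof* The implication (i) $\Rightarrow$ (iii), and uniqueness under (i), follow from Theorem 4.1 and Lemma 4.4. For the rest, consider the following property of a continuous function $f$:

$$\operatorname{argmin}_S\langle w,f\rangle=\operatorname{argmin}_S\sigma_w\quad\text{for all feasible sets }S\text{ and all }w\in P.\tag{6}$$

Along a segment, the convex function $\sigma_w$ is first strictly decreasing, then constant, then strictly increasing, where some of these parts may be degenerate. By considering subsegments, we see that (6) holds exactly when $\langle w,f\rangle$ behaves in the same way on the same parts, for every segment and every weight. In that case $\langle w,f\rangle$ is quasiconvex.

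*(ii) implies (6).* Apply Lemma 2.1(ii) with $T=\{w\}$.

*(iii) implies (6).* The relative interiors of the strictly monotone parts avoid $Z_w$. So $\langle w,f\rangle$ is locally, and hence globally, strictly monotone on them in the same sense. If the constant part avoids $Z_w$, then $\langle w,f\rangle$ is constant on it for the same reason.

Otherwise, the constant part lies in $Z_w$. For $z,z'\in Z_w$, there are points $x\notin\operatorname{aff}Z_w$ arbitrarily close to $z'$. The function $\sigma_w$ is strictly increasing on $[z,x]$, so $\langle w,f(z)\rangle<\langle w,f(x)\rangle$. Letting $x\to z'$ and then exchanging $z$ and $z'$, we find that $\langle w,f\rangle$ is constant on $Z_w$.

*(6) implies (i) and (ii).* By Lemma 2.1(i), it suffices to prove that $V(S,T)=M(S,T)=M_f(S,T)$. The first set is contained in the other two. Let $x_0\in S\setminus V(S,T)$, and put $\varphi(x,w):=\langle w,f(x)-f(x_0)\rangle$. This function is continuous, quasiconvex in $x$ and linear in $w$, and $T$ is compact. Sion's minimax theorem [23] and (6) give

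$$\inf_{x\in S}\max_{w\in T}\varphi(x,w)=\max_{w\in T}\inf_{x\in S}\varphi(x,w)<0.$$

So some $x\in S$ satisfies $\varphi(x,w)<0$ for all $w\in T$, and $x_0\notin M_f(S,T)$.

By (6), $x_0$ minimizes no $\sigma_w$, $w\in T$, on $[x_0,x]$. Hence the relatively open sets

$$\{w\in T:\sigma_w(x_0+t(x-x_0))<\sigma_w(x_0)\},\qquad0<t\le1,$$

cover $T$. By convexity, they increase as $t$ decreases. So one of them equals $T$, and $x_0\notin M(S,T)$. ∎

For polyhedral maps, the conclusion is stronger.

**Corollary 4.1** *Suppose that the graph of $F$ is the intersection of a convex polyhedron with $D\times\mathbb R^m$. Assume (H), and that a.e. point of $D$ is regular. Then (Ag) holds if and only if $F$ is a translation map.*

*Proof* Sufficiency follows as in Theorem 3.1(i). Assume (Ag). The polyhedra $F(x)$ contain no line, so $\sigma_w(x)$ is attained at a feasible basic solution. There are finitely many basic solutions $b_j(x)$, each affine in $x$, with linear parts $B_j$.

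For a.e. $x$, the set of feasible basic solutions is constant near $x$. There each $\sigma_w$ is a minimum of affine functions. Being also convex, it is affine near $x$. Thus $g(w):=\nabla\sigma_w(x)$ is continuous on $P$, and it always equals one of the vectors $B_j^\top w$.

Those relatively closed cones $\{w\in P:g(w)=B_j^\top w\}$ that have interior points cover $P$. By Lemma 4.3 and (4), for a.e. $x$ the corresponding maps $B_j^\top$ are multiples of $A(x)$. Hence $g(w)=\lambda(w)A(x)w$, where $\lambda$ is continuous and takes finitely many values on $P\setminus\ker A(x)$. This set is connected and dense in $P$, because $\operatorname{rank}A(x)\ge3$. So $g$ is linear.

Therefore $\sigma_p+\sigma_q-\sigma_{p+q}$ has zero gradient a.e. for all $p,q\in P$, and Lemma 3.1 applies. ∎

We finish with two examples. They show that Theorem 4.3 covers more than translation maps, and that neither of its hypotheses can be removed.

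**Example 4.1** Let $n=m\ge3$, $\|e\|=1$ and $D:=\{x:\|x\|<1/2\}$. Consider the centred ellipsoids

$$F(x):=(\mathrm{Id}-xe^\top-ex^\top)^{1/2}\,\bar{\mathbb B},\qquad\sigma_w(x)=-\sqrt{\|w\|^2-2\langle w,e\rangle\langle w,x\rangle}.$$

These functions are convex in $x$, so $F$ is $K$-convex by (1). The gradient $\nabla\sigma_w(x)$ is a positive multiple of $\langle w,e\rangle w$, so every point is regular.

(a) Let $e\in K$. Then all $Z_w$ are empty, and $f(x)=x$ represents $F$. So (Ag) holds. However, $F$ is not a translation map, since $\nabla\sigma_w(0)=\langle w,e\rangle w/\|w\|$ is not linear in $w$, by (4).

(b) Let $e\notin K\cup(-K)$, so that $\langle\cdot,e\rangle$ takes both signs on $P$. Property (Ag) still holds. If $T$ meets $e^\perp$, then $V(S,T)=S$. Otherwise, the gradients for $w\in\widehat T$ fill the convex cone $\widehat T$ or $-\widehat T$, and (2) reduces to $r=1$.

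A function satisfying (6) would make $\langle w,f\rangle$ constant for all $w\in P\cap e^\perp$. So it would have the form $y+\phi(x)e$. All weights with $\langle w,e\rangle>0$ would then have the same minimizer on a closed ball in $D$, which is false. Thus (i) holds and (ii) fails in Theorem 4.3, and (H) cannot be removed.

**Example 4.2** Let $n,m\ge2$, $K:=\mathbb R^m_+$, $e:=(1,\dots,1)$, $D:=\{x:x_2>0\}$ and $F(x):=x_1e+x_2\bar{\mathbb B}$. Then

$$\sigma_w(x)=\langle w,e\rangle x_1-\|w\|x_2.$$

All sets $M(D,T)$ are empty, so (H) and (Ag₀) hold. At every point the gradients span a plane, and (Ag) follows from Theorem 4.1.

Let $p:=(2,1,\dots,1)$, and let $q$ be obtained by exchanging its first two coordinates, so that $\sigma_p=\sigma_q$. Take a segment in $D$ on which $\sigma_p$ is constant and $x_2$ is not. If $f$ satisfied (6), then $\langle p,f\rangle$ and $\langle q,f\rangle$ would be constant on this segment, and so would $\langle p+q,f\rangle$. But

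$$\sigma_{p+q}=2\sigma_p+(2\|p\|-\|p+q\|)x_2$$

is not constant there. Hence (ii) of Theorem 4.3 fails, and three independent scalarizations cannot be replaced by two.

## 5 Conclusions

We have characterized the agreement of the set and vector criteria for finite-dimensional convex problems, that is, the situation in which one term always suffices in the multiplier rule of [15].

If $n\ge m$, agreement under all linear perturbations forces the values of the objective to be translates of one set, up to the cone. Under (H), agreement for all convex feasible sets and all larger cones forces the existence of a hidden vector function near every regular point. If every point is regular, this function is global and has the same Henig proper solutions as the set problem. Under these hypotheses, therefore, the vector criterion recovers all the set solutions only when the problem is already equivalent to a single-valued one.

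The proofs rely on convexity, on finite dimension and on the lower set less relation. We do not know the corresponding classification for nonconvex maps or for infinite-dimensional image spaces.
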